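# Dueling Bandits without Concavity: Tight Regret under a Poincaré Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning from noisy pairwise comparisons when utility need not be concave. We assume instead that it is $L$-Lipschitz on a convex body in $\mathbb R^d$, and that its Gibbs distributions satisfy a Poincaré inequality with constant $C_P$ at every temperature, where $L^2C_P\ge1$. For symmetric link functions that are smooth with positive slope at zero, we give an algorithm with regret $\tilde O(d^{9/8}(L^2C_P)^{1/4}T^{3/4})$. For the logistic link and every $d\ge2$, we prove a lower bound that matches up to logarithmic factors. Both statements hold once $T$ exceeds a polynomial in the problem parameters.

## 1. Introduction

A search engine can compare two retrieval functions by interleaving their results and watching the clicks. When are such comparisons enough to find the best function in a large parameterized family?

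Yue and Joachims (2009) posed this as the Dueling Bandits Problem. Assuming concave utility, they gave a $T^{3/4}$ regret bound for a local search method, Dueling Bandit Gradient Descent (DBGD). Their web search experiment violated their assumptions, and they observed that local search worked anyway. Oosterhuis and de Rijke (2019) later showed that the assumptions fail for common ranking models. Yet concavity cannot simply be dropped: for general Lipschitz utilities, the regret exponent tends to one as the dimension grows.

We replace concavity by the absence of bottlenecks, expressed as a Poincaré inequality. This condition allows curved ridges and plateaus, and it includes all concave utilities. Let $K=L^2C_P\ge1$, where $L$ is the Lipschitz constant and $C_P$ the Poincaré constant. For smooth links, $d\ge2$ and polynomially large $T$, we show that the minimax regret is

$$d^{9/8}K^{1/4}T^{3/4}$$

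up to logarithmic factors. Thus the exponent $3/4$ survives far beyond concavity, and in this larger class it is optimal.

The power of $d$ comes from simulated annealing. Accuracy $\varepsilon$ calls for an inverse temperature $\beta\approx d/\varepsilon$. One move then costs about $\beta^2$ duels, reaching equilibrium costs $K\beta^2$ moves, and equilibrium is reached about $\sqrt d$ times. The product is $d^{9/2}K/\varepsilon^4$. Our lower bound applies to all algorithms, local or not, and shows that the resulting regret cannot be improved.

## 2. Related Work

Most work on continuous dueling bandits retains concavity. Kumagai (2017) obtains $O(\sqrt{T\log T})$ regret for smooth, strongly concave utilities. With numerical feedback, concavity alone gives $\tilde O(d^{3/2}\sqrt T)$ (Bakhtiari et al., 2026). We do not improve on bounds for the concave case.

Without concavity, Lipschitz bandits have regret exponent $(d+1)/(d+2)$ (Kleinberg et al., 2008), and Sharma et al. (2026) study the dueling version. Chayti et al. (2026) use noisy comparisons to find stationary points. Barakat et al. (2026) obtain $T^{3/4}$ regret from numerical feedback for losses that become convex under a restricted class of reparameterizations.

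Spectral gaps and isoperimetry are standard tools for analyzing annealing and Langevin optimization (Holley & Stroock, 1988; Raginsky et al., 2017; Zhang et al., 2017; Chen et al., 2024). We know of no earlier minimax rate under such assumptions. Schedules with about $\sqrt d$ temperatures are known for convex and nearly convex problems (Kalai & Vempala, 2006; Belloni et al., 2015). Štefankovič et al. (2009) construct similarly short schedules adaptively for general Gibbs distributions, given a sampler. We have no sampler, so we need a rule that detects when equilibrium has been reached.

Several ingredients are borrowed. Our Markov chain is the proximal sampler of Lee et al. (2021), and Lemma 2 adapts its analysis by Chen et al. (2022). Gopi et al. (2022) used concentration to implement it with a dimension-free step size. Sanborn and Griffiths (2007) observed that human choices can implement Barker's (1965) acceptance rule, and Branke et al. (2008) used sequential sampling for acceptance in noisy annealing. The main new ingredients are the stopping rule of Section 4.2 and the construction of Section 5.

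## 3. The Dueling Bandits Problem

Let $\mathcal W\subset\mathbb R^d$ be a convex body contained in a ball of radius $R$. An unknown value function $v:\mathcal W\to\mathbb R$ has a maximizer $w^*$. In round $t$ the algorithm selects $w_t,w_t'\in\mathcal W$ and observes an independent comparison with

$$P(w\succ w')=\sigma(v(w)-v(w'))=\tfrac12+\epsilon(w,w').$$

As in Yue and Joachims (2009), the regret is

$$\Delta_T=\sum_{t=1}^T\big(\epsilon(w^*,w_t)+\epsilon(w^*,w_t')\big).$$

We write $f=v(w^*)-v$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 3.1. Modeling Assumptions

The link $\sigma$ is unknown and nondecreasing, with $\sigma(-x)=1-\sigma(x)$. Writing $\sigma_L(x)=1/(1+e^{-x})$, we assume

$$|\sigma(x)-\sigma_L(x)|\le B|x|^3\qquad\text{for }|x|\le1.\tag{1}$$

Any such link that is $C^3$ near zero with positive slope satisfies (1), after rescaling $v$ so that the slope is $1/4$.

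We assume that $v$ is $L$-Lipschitz. Let $\mu_\beta$ be the distribution on $\mathcal W$ with density proportional to $e^{\beta v}$. In place of concavity, we assume that for all $\beta\ge0$ and all Lipschitz $g$,

$$\mathrm{Var}_{\mu_\beta}(g)\le C_P\int\|\nabla g\|^2\,d\mu_\beta.\tag{2}$$

The bounds $R,B,L,C_P$ are known, and $K=L^2C_P\ge1$.

**Observation 1.**

- (a) *If $v$ is concave, then (2) holds with $C_P=4R^2/\pi^2$.*
- (b) *If $\psi$ is an $M$-Lipschitz volume-preserving bijection from a convex body onto $\mathcal W$, and $v\circ\psi$ has constant $C_P$, then $v$ has constant $M^2C_P$.*
- (c) *If $\mathcal W$ is a box with sides at most $a$, and $v$ is a sum of one unimodal function per coordinate, then $C_P=a^2$ suffices.*
- (d) *Adding a function of oscillation $\zeta$ to $v$ multiplies the constant for $\mu_\beta$ by at most $e^{\beta\zeta}$.*

*Proof.* Part (a) is the Payne–Weinberger inequality for log-concave weights (Ferone et al., 2012). Part (b) is a change of variables, and (d) follows by comparing densities. For (c), a unimodal density $\rho$ with mode $x_0$ satisfies $(g(x)-g(x_0))^2\rho(x)\le a\int g'^2\rho$. Integrate over $x$, and use the fact that Poincaré inequalities tensorize. □

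## 4. Algorithm & Analysis

Our algorithm, Dueling Bandit Annealing (DBA), is shown in Algorithm 1. Like DBGD, it compares random perturbations of a current point. For a sufficiently large absolute constant $c_0$, set

$$\ell=\big\lceil c_0\log\big(2dKT(1+B)(1+LR)\big)\big\rceil,\qquad \Lambda=dK\ell(1+B)(1+LR),$$

$$q=\lceil6\sqrt d\,\rceil,\qquad \beta_0=q\lceil\Lambda^6\rceil,\qquad \bar\beta=\Big(\frac{T}{\ell^5\sqrt d\,K}\Big)^{1/4}.$$

Let $H_t(x,\cdot)$ be the law at time $t$ of Brownian motion started at $x$ and reflected at the boundary of $\mathcal W$. On a box, this is a Gaussian perturbation folded back into the box. For an integer $\beta$, put $t_\beta=1/(\ell\beta^2L^2)$. DBA uses three operations.

- A **match** duels two points until one leads by $\beta$ wins.
- A **step** from $w$ draws $y\sim H_{t_\beta}(w,\cdot)$, then draws $60\ell+1$ independent candidates from $H_{t_\beta}(y,\cdot)$. The first is the initial champion, and each of the others in turn plays a match for the title. The final champion replaces $w$.
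- A **block** consists of $\lceil2\ell^2K\beta^2\rceil$ steps.

**Algorithm 1** Dueling Bandit Annealing

```
b ← β₀;  w ← uniform point of W
apply ⌈β₀LR⌉ + 1 blocks to w at β₀            // warm-up
while b < β̄ do                                // an epoch
    D ← b/q
    for β = b+D, b+2D, ..., 2b do             // a phase
        w_old ← w;  n ← 0
        repeat
            apply one block to w at β;  n ← n+1
            duel w against w_old 100ℓD² times // a test
        until log(wins of w / losses of w) ≤ n/D
        apply one more block to w at β
    end for
    b ← 2b
end while
duel w against itself in all remaining rounds
```

**Analysis Approach.** We first show that steps simulate a rapidly mixing chain. We then show that each phase ends near equilibrium, and that an epoch uses only $O(\ell\sqrt d)$ blocks. Until Theorem 1, we take $\sigma=\sigma_L$.

We let the loops finish even if they exceed $T$ rounds, which can only increase regret. A quantity is *negligible* if it is at most $(\Lambda T)^Ce^{-\ell}$. Our union bounds involve at most $(\Lambda T)^C$ events, so a large $c_0$ makes the total failure probability at most $T^{-2}$.

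### 4.1. Sampling from Duels

We use standard facts about reflected Brownian motion in a convex body (Tanaka, 1979; Bakry et al., 2014; Ambrosio et al., 2014). The kernel $H_t$ has a symmetric density, its generator is half the Neumann Laplacian, and its mean squared displacement is at most $dt$. For Lipschitz $g$,

$$\|\nabla H_tg\|^2\le H_t\|\nabla g\|^2,\qquad H_tg^2-(H_tg)^2\le tH_t\|\nabla g\|^2,\tag{3}$$

$$H_te^{g}\le\exp\big(H_tg+t\,\mathrm{Lip}(g)^2/2\big).\tag{4}$$

An *ideal step* draws $y$ as above, and then draws the new point from the law proportional to $e^{\beta v(x)}H_{t_\beta}(y,dx)$.

**Lemma 1.** *From every $w$, the output of a step is within total variation distance $C\ell e^{-\ell}$ of that of an ideal step. Except with probability $C\ell e^{-\ell}$, the step uses at most $C\ell^2\beta^2$ duels, and every candidate $x$ has $|v(x)-v(w)|\le6\sqrt d/\beta$.*

*Proof.* By the gambler's ruin formula, $x'$ beats $x$ in a match with probability $\sigma_L(\beta(v(x')-v(x)))$.

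Fix $y$. Let $\nu=H_{t_\beta}(y,\cdot)$, $\phi=\beta(v-\int v\,d\nu)$ and $E=\{|\phi|\le2\}$. By (4), $\int e^{\lambda\phi}d\nu\le e^{\lambda^2/(2\ell)}$, so $\nu(E^c)\le2e^{-2\ell}$. Since $\int e^\phi d\nu\ge1$, Cauchy–Schwarz shows that the ideal law gives $E^c$ mass at most $Ce^{-\ell}$.

Condition on all candidates lying in $E$. The successive champions form a Markov chain that is reversible for the ideal law conditioned on $E$. Its kernel dominates $\sigma_L(-4)\,\nu(\cdot\mid E)$, and $\sigma_L(-4)>1/60$. After $60\ell$ matches it is therefore within $e^{-\ell}$ of stationarity. This proves the first claim.

In a match, let $s$ be the lead of the better point. Each duel increases $(s+\beta)^2$ by at least one in expectation, so the expected remaining length is always at most $4\beta^2$. Hence a match exceeds $16\ell\beta^2$ duels with probability at most $e^{-\ell}$.

Finally, (4) shows that a perturbation has length at most $\sqrt{dt_\beta}+\sqrt{2\ell t_\beta}\le3\sqrt d/(\beta L)$, except with probability $e^{-\ell}$. Each candidate is two perturbations from $w$. □

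**Lemma 2.** *The ideal step is reversible for $\mu_\beta$. An ideal block contracts mean-zero functions in $L^2(\mu_\beta)$ by a factor $e^{-\ell}$.*

*Proof.* Let $X\sim\mu_\beta$ and $Y\sim H_{t_\beta}(X,\cdot)$. By symmetry of the kernel, the ideal step resamples $X$ given $Y$. Its operator is thus $A^*A$, where $Ag=\mathbf E[g(X)\mid Y]$.

Let $\rho$ be the density of $\mu_\beta$, and let $\rho_t=H_t\rho$. By the law of total variance, (2) and (3), the density $\rho_t$ has Poincaré constant at most $C_P+t$. For bounded mean-zero $g$, put $g_t=H_t(g\rho)/\rho_t$, which has mean zero under $\rho_t$. Integration by parts gives

$$\frac{d}{dt}\int g_t^2\rho_t=-\int\|\nabla g_t\|^2\rho_t\le-\frac1{C_P+t}\int g_t^2\rho_t .$$

On mean-zero functions, therefore,

$$\|A^*A\|\le(1+t_\beta/C_P)^{-1}\le\exp\big(-1/(2\ell K\beta^2)\big).\qquad\square$$

### 4.2. Deciding When to Cool

Let $Z_\beta\le1$ be the average of $e^{-\beta f}$ over $\mathcal W$, and put $z(\beta)=\log Z_\beta$. Shrinking $\mathcal W$ toward $w^*$ by the factor $1/(1+2\beta LR)$ gives a set on which $\beta f\le1$. For all $\beta$ up to the largest value that DBA uses, it follows that

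$$Z_\beta\ge e^{-d\ell},\qquad \mu_\beta(f>u)\le e^{d\ell-\beta u}.\tag{5}$$

Without concavity, consecutive Gibbs distributions can be almost disjoint, so some phases need many blocks. The next lemma shows that the tests recognize these phases. Its key point is that, on the event that little value has been gained, the law of the current point is dominated by the new Gibbs distribution up to negligible error.

**Lemma 3.** *Consider a phase at $\beta=\beta'+D$ whose starting point has law $\mu_{\beta'}$, and let*

$$\kappa=\tfrac12z(\beta'-3D)+\tfrac12z(\beta'+3D)-z(\beta').$$

*Except with negligible probability, the phase uses at most $\kappa+\ell+3$ blocks, and $f(w)\le5d\ell/\beta$ throughout. Its output is within negligible total variation distance of $\mu_\beta$.*

*Proof.* We have $\beta'-3D\ge b/2$, so $0\le\kappa\le d\ell$ by convexity of $z$ and (5). Put $\bar n=\lceil\kappa\rceil+\ell+1$. Generate the chain for $\bar n+1$ blocks regardless of the tests. By Lemma 1 we may take all steps to be ideal.

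Let $X_n$ be the point after $n$ blocks, and let $\Gamma_n=v(X_n)-v(X_0)$. Write $\mu=\mu_\beta$, take norms in $L^2(\mu)$, and define

$$\varphi=\frac{d\mu_{\beta'}}{d\mu}=\frac{Z_\beta}{Z_{\beta'}}e^{Df}.$$

*Values and tests.* We have $\|\varphi\|^2=Z_\beta Z_{\beta-2D}/Z_{\beta'}^2\le e^{2d\ell}$. After any fixed number of steps, Cauchy–Schwarz and (5) give

$$P(f(w)>5d\ell/\beta)\le\|\varphi\|\,\mu(f>5d\ell/\beta)^{1/2}\le e^{-d\ell}.$$

In particular, we may assume $|\Gamma_n|\le1$. By Hoeffding's inequality, each test estimates the winning probability to within $1/(10D)$, except with probability $2e^{-2\ell}$. Its log-odds estimate is then within $1/D$ of $\Gamma_n$.

*Duration.* The block operator $M$ is a contraction, so

$$\mathbf E\,e^{D\Gamma_n}=\frac{Z_\beta}{Z_{\beta'}}\big\langle e^{2Df},M^ne^{-Df}\big\rangle\le\frac{\sqrt{Z_{\beta-4D}Z_{\beta+2D}}}{Z_{\beta'}}=e^\kappa .$$

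With accurate tests, continuing beyond test $\bar n$ requires $D\Gamma_{\bar n}>\bar n-1$. By Markov's inequality this has probability at most $e^{-\ell}$.

*Output.* With accurate tests, stopping at test $n$ requires $D\Gamma_n\le n+1$. For integers $j$, define

$$E_j=\{e^j\le\varphi<e^{j+1}\},\qquad F_j=\{\varphi\ge e^{j-n-1}\}.$$

At most $2DLR+2$ of the sets $E_j$ are nonempty. If $X_0\in E_j$ and $D\Gamma_n\le n+1$, then $X_n\in F_j$. Since $\int\varphi\,d\mu=1$, we have $\|\varphi\mathbf 1_{E_j}\|^2\le e^{j+1}$ and $\mu(F_j)\le e^{n+1-j}$. For any measurable $F$, Lemma 2 now gives

$$\begin{aligned}P(X_0\in E_j,\ X_n\in F\cap F_j)&\le\mu_{\beta'}(E_j)\mu(F)+e^{-n\ell}\|\varphi\mathbf 1_{E_j}\|\,\mu(F_j)^{1/2}\\&\le\mu_{\beta'}(E_j)\mu(F)+e^{-n\ell+n/2+1}.\end{aligned}$$

Sum over $j$ and over $1\le n\le\bar n$. The stopped point lies in $F$ with probability at most $\bar n\mu(F)$ plus a negligible term, uniformly in $F$. Apart from negligible mass, its law therefore has density at most $\bar n$ with respect to $\mu$. By the strong Markov property and Lemma 2, the extra block brings it within negligible distance of $\mu$. □

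**Lemma 4.** *The values of $\kappa$ in one epoch sum to at most $3\ell\sqrt d$.*

*Proof.* The function $z$ is convex and nonincreasing, with $z(0)=0$. Hence

$$\kappa\le\tfrac{3D}2\big(z'(\beta'+3D)-z'(\beta'-3D)\big).$$

The intervals $[\beta'-3D,\beta'+3D)$ lie in $[b/2,\infty)$ and cover each point at most six times. By (5), the total increase of $z'$ on that half-line is at most $-z'(b/2)\le-2z(b/2)/b\le2d\ell/b$. The sum is thus at most $18d\ell/q$. □

### 4.3. Regret Bound for DBA

**Theorem 1.** *Under the assumptions of Section 3.1, DBA satisfies*

$$\mathbf E[\Delta_T]\le C\,\ell^{9/4}\,d^{9/8}K^{1/4}T^{3/4}+\Lambda^C .$$

*Inequality (2) is needed only for $\beta\le\max(\beta_0,2\bar\beta)$.*

*Proof.* First take $\sigma=\sigma_L$. The density of the uniform law relative to $\mu_{\beta_0}$ has $L^2$ norm at most $e^{\beta_0LR}$. By Lemmas 1 and 2, the warm-up ends negligibly close to $\mu_{\beta_0}$. Apply Lemma 3 to each phase in turn, together with Lemmas 1 and 4. With probability at least $1-T^{-2}$, the following hold.

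- (i) The warm-up uses at most $C(1+\beta_0LR)\ell^4K\beta_0^4\le\Lambda^C$ duels, each with value gap at most $12\sqrt d/\beta_0$.
- (ii) Epoch $b$ uses at most $C\ell^5\sqrt d\,Kb^4$ duels, all between points with $f\le11d\ell/b$.
- (iii) The final point has $f\le5d\ell/\max(\beta_0,\bar\beta)$.

Now let $\sigma$ satisfy (1). Stop the run when the loops end, or just before the first duel that would violate (i) or (ii). For a duel with value gap $x\in[-1,1]$, the $\chi^2$ divergence of its outcome from the logistic outcome is at most $6B^2x^6$. Along every stopped run, these divergences sum to at most

$$CB^2\Big(\frac{(1+LR)\ell^4Kd^3}{\beta_0}+\sum_b\frac{\ell^{11}d^{13/2}K}{b^2}\Big)\le C .$$

The likelihood ratio of the stopped run therefore has bounded second moment. By Cauchy–Schwarz, (i)–(iii) fail under $\sigma$ with probability at most $C/T$.

For the points in (ii) and (iii), we have $\epsilon(w^*,w)\le f/4+Bf^3\le Cf$. Summing over epochs gives

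$$\mathbf E[\Delta_T]\le\Lambda^C+C\ell^6d^{3/2}K\bar\beta^3+CTd\ell/\bar\beta .$$

Substituting $\bar\beta$ completes the proof. □

### 4.4. Practical Considerations

Theorem 1 uses only a bounded range of $\beta$. By Observation 1(d), it therefore tolerates $O(L)$-Lipschitz ripples of height $1/\max(\beta_0,\bar\beta)$, which may create many local optima. Our constants and logarithmic factors are not optimized, and we report no experiments.

## 5. Lower Bound

Brownian motion in a square finds a target of width $\delta$ in time logarithmic in $1/\delta$, while a search needs about $\delta^{-2}$ probes. A planar target can thus be hard to find without creating a bottleneck. We arrange about $\sqrt d$ such targets so that they must be found in order. We also ensure that only a bounded number of them matter at any one temperature.

### 5.1. Hard Value Functions

Assume for now that $d\ge146$. Put $S=\lfloor\sqrt{d-2}\rfloor\ge12$ and $n=S^2$. Fix $\gamma>0$ and an integer $m\ge\max(8,2d)$, and let $\delta=m^{-10}$. Write points as $(p,y)$ in

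$$\mathcal W=[0,1]^2\times[0,m^{-4}]^{d-2},$$

and normalize volume so that $|\mathcal W|=1$.

We define random boxes $U_i=Q_i\times Y_i$ for $0\le i\le n$. Write $i=jS+k$ with $0\le k<S$. All random choices are independent and uniform.

- For each $j$, choose a grid square of side $\delta$ in $[0,1]^2$. If $1\le k\le11$, then $Q_i$ is the grid square of side $m^{k-11}$ containing it. Otherwise $Q_i=[0,1]^2$.
- For each $1\le l\le n$ with $l\not\equiv1\pmod S$, choose one of the $m^4$ grid intervals $I_l$ of length $m^{-8}$ in $[0,m^{-4}]$. The box $Y_i$ requires, for each such $l\le i$, that $y_l$ lie in $I_l$ at distance at least $i\delta$ from its endpoints.

Thus $U_0=\mathcal W$. Call $i$ *wide* if $Q_i=[0,1]^2$, and *light* if $k\ge12$. Since $(1-2n/m^2)^n\ge1/2$,

$$\tfrac12m^{-s_i}\le|U_i|\le m^{-s_i}.$$

Here $s_0=0$, and $s_i-s_{i-1}$ equals $20$ if $k=1$, equals $2$ if $2\le k\le11$, and equals $4$ otherwise.

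Let $h_i=s_i-2$ for light $i$, and $h_i=s_i$ otherwise. The increments of $h_i$ lie in $[2,20]$. Define

$$\Phi(h)=h-\frac{h^2}{80n},\qquad V_i=\gamma\Phi(h_i),\qquad v(x)=\max_i\Big\{V_i-\frac{20\gamma}\delta\,\mathrm{dist}_\infty(x,U_i)\Big\}.$$

The increments of $V_i$ lie in $[\gamma,20\gamma]$. The function $v$ is nonnegative and $(20\gamma/\delta)$-Lipschitz, with maximum $V_n$.

For $0\le t\le V_i$, let $U_i(t)$ be the box of points of $\mathcal W$ within sup-distance $\delta(V_i-t)/(20\gamma)$ of $U_i$. Let $\mathcal I(t)$ be the range of indices from the first $i_1$ with $V_{i_1}\ge t$ to the first wide $i_2\ge i_1$. It has at most 11 elements.

**Observation 2.** *For $0\le t\le V_n$, we have $\{v\ge t\}=\bigcup_{i\in\mathcal I(t)}U_i(t)$, and $|U_i(t)|\le C|U_i|$ for $i\in\mathcal I(t)$. If $i$ is wide, then $\{v\ge V_i\}=U_i$, and $\min(v,V_i)$ depends only on $U_0,\dots,U_i$.*

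*Proof.* By definition, $\{v\ge t\}=\bigcup_{i\ge i_1}U_i(t)$. For $i>i_2$, the enlargement of $U_i$ exceeds that of $U_{i_2}$ by at most $(i-i_2)\delta$. This is exactly its additional margin, so $U_i(t)\subseteq U_{i_2}(t)$.

For $i\in\mathcal I(t)$, the enlargement is at most $\min(11,i)\delta$. It multiplies the side of $Q_i$ by at most 23, and it keeps each constrained $y_l$ inside $I_l$. The claims about wide indices follow from the formula for $\{v\ge t\}$. □

### 5.2. Verifying the Poincaré Inequality

We use the discrete Hardy inequality (Miclo, 1999). For positive $\pi_i,\rho_i$ and real $g_i$,

$$\sum_{i\ge1}\pi_i(g_i-g_0)^2\le4\max_{u\ge1}\Big[\sum_{i\ge u}\pi_i\cdot\sum_{1\le i\le u}\rho_i\Big]\sum_{i\ge1}\frac{(g_i-g_{i-1})^2}{\rho_i}.\tag{6}$$

**Lemma 5.** *Every $v$ constructed above satisfies (2), for all $\beta\ge0$, with constant $C\log^2m$.*

*Proof.* Let $g_i$ and $e_i$ be the averages of $g$ and $\|\nabla g\|^2$ over $U_i$. We repeatedly use the fact that the uniform law on a box with sides at most $a$ has Poincaré constant at most $a^2$.

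*Neighboring boxes.* We claim that

$$(g_i-g_{i-1})^2\le r_i(e_{i-1}+e_i),\qquad r_i=\begin{cases}C\log^2m&\text{if }1\le k\le11,\\2m^{-4}&\text{otherwise.}\end{cases}\tag{7}$$

Pass through the box $Q_{i-1}\times Y_i$. Since $|Y_{i-1}|\le2m^4|Y_i|$, the Poincaré inequality in $y$ bounds the squared change of average from $U_{i-1}$ to this box by $2m^4\cdot m^{-8}e_{i-1}$. This proves (7) when $Q_i=Q_{i-1}$.

Otherwise the two squares are nested. Let $Q$ be the larger one. Join them by $O(\log m)$ nested squares whose consecutive side ratios are at most two. For fixed $y$, each squared change of average is at most $4\int_Q\|\nabla g\|^2dp$, because squared side length equals area. This integral is at most the corresponding average over $Q$. Add the changes and average over $y\in Y_i$. The box $Q\times Y_i$ either equals $U_i$ or is a subset of $U_{i-1}$ with at least half its volume, so (7) follows.

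*The sequence of boxes.* Define $G(h)=\beta\gamma\Phi(h)-h\log m$ and $\pi_i=m^{-s_i}e^{\beta V_i}$. Then $\pi_i=m^{-2}e^{G(h_i)}$ for light $i$, and $\pi_i=e^{G(h_i)}$ otherwise. Let $i^*$ maximize $G(h_i)$. If $i^*<i\le i'$ or $i'\le i<i^*$, then

$$G(h_{i'})\le G(h_i)-\frac{(i'-i)^2}{20n}.\tag{8}$$

For $\beta\gamma\ge1$, this follows from $G''\le-1/(40n)$. For $\beta\gamma<1$, it follows from $G'\le-1$, and in that case $i^*=0$.

Only twelve indices in each period of length $\sqrt n$ are not light. Hence, for every $u$, the sum of $e^{-(i-u)^2/(20n)}$ over such $i$ is at most $C$. Also, no edge $(i-1,i)$ with $1\le k\le11$ has a light endpoint. Put $\rho_i=r_i/\min(\pi_{i-1},\pi_i)$. For $u>i^*$, (8) gives

$$\sum_{i\ge u}\pi_i\le e^{G(h_u)}(C+nm^{-2}),\qquad\sum_{i^*<i\le u}\rho_i\le e^{-G(h_u)}(C\log^2m+2nm^{-2}).$$

The mirror-image bounds hold to the left of $i^*$. Applying (6) on both sides, and then (7), yields

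$$\sum_i\pi_i(g_i-g_{i^*})^2\le C\log^2m\sum_i\pi_ie_i.\tag{9}$$

*The Gibbs distribution.* Let $\theta$ be the measure on $[0,V_n]$ with $\theta([0,t])=e^{\beta t}$, so that $e^{\beta v}=\int\mathbf 1\{v\ge t\}\,\theta(dt)$. Put $\alpha=\min(1,\beta\gamma)$ and $\mathcal E=\int\|\nabla g\|^2e^{\beta v}$. We have $\theta(\{0\})=1$ and $\theta((V_{i-1},V_i])\ge\alpha e^{\beta V_i}/2$. Since $U_i\subseteq\{v\ge V_i\}$,

$$\alpha\sum_i\pi_ie_i\le C\mathcal E.\tag{10}$$

Observation 2 and the Poincaré inequality on each $U_i(t)$ give

$$\int_{v\ge t}(g-g_{i^*})^2\le C\int_{v\ge t}\|\nabla g\|^2+C\sum_{i\in\mathcal I(t)}|U_i|(g_i-g_{i^*})^2 .$$

An index $i\ge1$ belongs to $\mathcal I(t)$ only for positive $t\in[V_i-220\gamma,V_i]$. This set has $\theta$-measure at most $220\alpha e^{\beta V_i}$. The index $0$ occurs only at $t=0$, and its term vanishes unless $\alpha=1$. Integrating against $\theta$ and using (9) and (10), we obtain

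$$\int(g-g_{i^*})^2e^{\beta v}\le C\mathcal E+C\alpha\sum_i\pi_i(g_i-g_{i^*})^2\le C\log^2m\cdot\mathcal E.\qquad\square$$

### 5.3. Regret of an Arbitrary Algorithm

Take the logistic link and any algorithm, continued arbitrarily after round $T$. Let $\tau_j$ be the first round in which it plays a point of $U_{jS}$. By Observation 2, these times are nondecreasing in $j$.

**Lemma 6.** *Suppose $\gamma\ge\delta/m$, and let $N=\lfloor c_1/(\gamma\delta)^2\rfloor$ for a sufficiently small absolute constant $c_1$. For $0\le j<S$,*

$$P(\tau_j\le T,\ \tau_{j+1}<\tau_j+N)\le1/4 .$$

*Proof.* Put $a=jS$, condition on $U_0,\dots,U_a$, and let $\tilde v=\min(v,V_a)$. Fix a point $x$.

If $v(x)>V_a$, then Observation 2 gives some $1\le k\le11$ such that $x$ is within $11\delta$ of $Q_{a+k}$ in its first two coordinates, and lies in the $k-1$ intervals $I_{a+2},\dots,I_{a+k}$. This has probability at most

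$$C\sum_{k=1}^{11}m^{2k-22}\,m^{-4(k-1)}\le C\delta^2 .$$

If $v(x)>V_a+220\gamma$, then $x\in U_{a+11}$, which has probability at most $\delta^4$. Therefore

$$\mathbf E\,(v(x)-\tilde v(x))^2\le C\gamma^2\delta^2+(20n\gamma)^2\delta^4\le C\gamma^2\delta^2.\tag{11}$$

Consider a reference run whose duels are answered using $\tilde v$. It is independent of the remaining random choices. A fixed point lies in $U_{a+S}$ with probability at most $\delta^4m^{-4}$. In the reference run, the event in the lemma therefore has probability at most $2N\delta^4m^{-4}\le1/8$.

Stop both runs after round $\tau_j+N-1$, or after round $T$ if $\tau_j>T$. Before round $\tau_j$, the functions $v$ and $\tilde v$ agree at all played points. Logistic outcomes with log-odds $u$ and $u'$ have KL divergence at most $(u-u')^2/8$. By the chain rule and (11), the divergence of the reference law from the true law, taken jointly with the random boxes, is at most $CN\gamma^2\delta^2\le Cc_1$. For small $c_1$, Pinsker's inequality bounds their total variation distance by $1/8$. □

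**Theorem 2.** *Let $d\ge2$, $K=L^2C_P\ge1$ and $T\ge(2dK)^C$. There is a box $\mathcal W$, contained in a ball of radius $\sqrt{C_P}$, with the following property. For every algorithm, some $L$-Lipschitz $v$ satisfying (2) for all $\beta\ge0$ gives, under the logistic link,*

$$\mathbf E[\Delta_T]\ge\frac{c\,d^{9/8}K^{1/4}T^{3/4}}{\sqrt{\log T}} .$$

*Proof.* First let $d\ge146$. Scale the construction by $r=c\sqrt{C_P}/\log m$, and set $\gamma=Lr\delta/20$. Then $v$ is $L$-Lipschitz, and it satisfies (2) by Lemma 5.

Let $J=\lfloor S/2\rfloor$, and choose the least $m\ge2$ with $JN/2\ge T$. The assumption on $T$ ensures that $m\ge\max(8,2d)$, $\gamma\ge\delta/m$ and $\log m\le C\log T$. Minimality gives $JN\asymp T$, and so

$$\gamma^4\asymp\frac{K(\gamma\delta)^2}{\log^2m}\asymp\frac{K\sqrt d}{T\log^2m}.\tag{12}$$

In particular, $n\gamma\le1$.

By Markov's inequality, with probability at least $1/2$, fewer than half of the events in Lemma 6 with $0\le j<J$ occur. In that case $\tau_J>T$, since otherwise $\tau_J>JN/2\ge T$. Every played point then has $f\ge V_n-V_{JS}\ge n\gamma/2$. The regret averaged over the construction is thus at least $cn\gamma T$, and (12) gives the claim.

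For $2\le d<146$, keep only $U_0$ and $U_1$, with $n=1$ and $\mathcal I(t)=\{i_1\}$. The proof of Lemma 5 applies to these two boxes. Choose the least $m$ with $N\ge T$, and compare with the reference run for $\tilde v=0$. As in Lemma 6, the total variation distance is at most $1/8$. In the reference run, the probability that half the rounds involve a point with $v>0$ is $O(\delta^2)$. The regret is therefore at least $c\gamma T$, and (12) again applies. □

**Corollary 1.** *Let $d\ge2$, $R\ge\sqrt{C_P}$ and $T\ge(2dK(1+B)(1+LR))^C$. The minimax regret over the domains, links and value functions of Section 3 is $d^{9/8}K^{1/4}T^{3/4}$, up to powers of $\log T$.*

The same arguments settle the problem without noise.

**Corollary 2.** *Let $d\ge2$, $R\ge\sqrt{C_P}$ and $\varepsilon\le(2dK(1+LR))^{-C}$. Suppose that $v$ can be evaluated exactly. Over the same domains and value functions, the minimax number of evaluations for finding a point with $f\le\varepsilon$, with probability $2/3$, is $d^{5/2}K/\varepsilon^2$ up to powers of $\log(1/\varepsilon)$.*

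*Proof.* For the upper bound, simulate logistic duels. Run DBA with $1/\varepsilon$ in place of $T$ in the definition of $\ell$, and with $\bar\beta=5d\ell/\varepsilon$. It evaluates at most $C\ell^4\sqrt d\,K\bar\beta^2+\Lambda^C$ points.

For the lower bound, count the output as a query, and choose the largest $m$ with $n\gamma/2>\varepsilon$. The two runs in Lemma 6 now agree until a query has $v>V_a$. Each query of the reference run does so with probability at most $C\delta^2$, so the lemma holds with $N=\lfloor c/\delta^2\rfloor$. As in Theorem 2, the algorithm needs $c\sqrt d/\delta^2\asymp d^{5/2}K/(\varepsilon^2\log^2m)$ evaluations. □

## 6. Conclusion

For Lipschitz utilities that satisfy a Poincaré inequality at every temperature, and for long horizons, we have determined the minimax dueling regret up to logarithmic factors. Local comparisons combined with an adaptive cooling rule attain it.

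We have not shown that any particular retrieval metric satisfies (2), and discontinuous metrics fall outside our assumptions. Two further questions are whether $C_P$ must be known in advance, and whether a stronger isoperimetric assumption lowers the exponent $3/4$.
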